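# Sharp dependence on the starting point in the extrapolated alternating projection method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extrapolated alternating projection method converges weakly to a common point of a closed affine subspace and a closed convex set in a Hilbert space. We determine how regularly this point depends on the starting point. For every constant relaxation $\rho\in\,]0,2[$, the dependence is norm continuous. If $\rho\in[1,2[$ and the extrapolation factor is bounded by $\Lambda$, it is Hölder continuous on bounded sets, and we compute the best possible exponent. This exponent equals $1$ exactly when $\rho\Lambda\le2$, and for $\rho=1$ it is asymptotic to $2.233\ldots/\Lambda$. Polyhedral cones in $\mathbb R^5$ show that it is optimal. For $\rho=1$, we also realize every continuous closed curve in $\mathbb R^k$ as the limit map of a finite-dimensional problem on an open set of starting points, with $\Lambda=O(1/\beta)$ if the curve is $\beta$-Hölder. In particular, a linearly convergent instance can send a segment of starting points onto a space-filling curve of solutions.

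## 1 Introduction

Let $A$ be a closed affine subspace and $B$ a closed convex subset of a real Hilbert space $\mathcal H$, with projectors $P_A$ and $P_B$, and suppose that $S=A\cap B\ne\varnothing$. The alternating projection method $x_{n+1}=P_AP_Bx_n$ converges weakly to a point in $S$. Since $P_AP_B$ is nonexpansive, so is the map that sends $x_0$ to this point.

Building on [9, 12], Bauschke, Combettes, and Kruk [4] studied the extrapolated alternating projection method (EAPM)

$$x_0\in A,\qquad x_{n+1}=E_\rho x_n,\qquad\text{where}\quad E_\rho x=x+\rho K(x)(P_AP_Bx-x).\tag{1.1}$$

Here $\rho\in\,]0,2[$, $K=1$ on $S$, and

$$(\forall x\in A\smallsetminus B)\quad K(x)=\frac{\|P_Bx-x\|^2}{\|P_AP_Bx-x\|^2}.\tag{1.2}$$

They proved that $K(x)$ is a well defined number in $[1,+\infty[$ and that every orbit converges weakly to a point in $S$ [4, Theorem 2.8(i) and Corollary 4.11]. We denote this point by $\Phi_\rho x_0$ and call $\Phi_\rho\colon A\to S$ the *limit map*. They also observed that $\Phi_\rho=P_S$ when $S$ is a vector subspace [4, Remark 3.6(iii)]. In that case, extrapolation costs nothing in stability.

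We ask how much of this conclusion survives for general $S$. The estimates in [4] compare an iterate with a solution, and say little about two neighboring orbits. The answer turns out to be governed by the values of $K$ above $2$, to which [4] attributes the speed of the method. We prove the following.

- The map $\Phi_\rho$ is always norm continuous, although it is defined as a weak limit (Theorem 3.1).
- If $\rho\in[1,2[$ and $K\le\Lambda$ on $A$, then $\Phi_\rho$ is Hölder continuous on bounded sets with an explicit exponent $\alpha$, which cannot be increased (Theorems 3.2 and 3.3). For $\rho=1$ and $\Lambda>2$,
$$\frac1\alpha=1+\max_{2<\kappa<\Lambda}\frac{2\ln(\kappa-1)}{\ln\Big(1+\dfrac{\kappa^2}{(\kappa-1)(\Lambda-\kappa)}\Big)}.\tag{1.3}$$
- For $\rho=1$, the irregularity can occupy an open set. Every continuous closed curve occurs as a limit map there, and every $\beta$-Hölder one occurs with $\Lambda=O(1/\beta)$ (Theorem 4.1).

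The operator $E_1$ is Polyak's subgradient projector [13] for the distance to $B$ restricted to $A$. It also agrees on $A$ with the circumcentered-reflection operator [7], whose linear convergence under an error bound is proved in [1]. The closest stability results that we know concern a single step or a single orbit. Continuity and nonexpansiveness of subgradient projectors are examined in [6], and a failure of uniform continuity is noted in [5]. An unstable zigzag orbit of Polyak's method is analyzed in [10], for a quadratic with a unique minimizer and hence a constant limit map.

Balancing Lipschitz growth against geometric convergence is a standard way to obtain Hölder retractions; see, e.g., [15]. Even with the one-step bounds proved below, its direct use yields only an exponent of order $1/(\Lambda\ln\Lambda)$. We know of no earlier sharp exponent or realization theorem for $\Phi_\rho$.

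Section 2 contains the one-step estimates. The regularity of the limit map is determined in section 3, and limit maps are prescribed in section 4.

## 2 The extrapolated operator

The distance function of a set $C$ is $d_C$. For $x\in A$, set

$$g(x)=x-P_AP_Bx\quad\text{and}\quad D(x)=K(x)\|g(x)\|=\sqrt{K(x)}\,d_B(x).$$

The nonexpansive map $g$ is the gradient of the restriction of $d_B^2/2$ to $A$.

**Proposition 2.1** *Let $\rho\in\,]0,2[$, $x\in A\smallsetminus B$, and $z\in A$. Then*

(i) $\langle g(x)\mid x-z\rangle\ge d_B(x)\big(d_B(x)-d_B(z)\big)$.

(ii) $\|E_\rho x-z\|^2\le\|x-z\|^2-\rho\big(2-\rho-2d_B(z)/d_B(x)\big)D(x)^2$.

(iii) *$E_\rho$ is continuous. Every orbit satisfies $\sum_nD(x_n)^2<+\infty$, $d_B(x_n)\to0$, and $\|\Phi_\rho x_0-s\|\le\|x_{n+1}-s\|\le\|x_n-s\|$ for $s\in S$.*

*Proof.* (i): This is the gradient inequality for $d_B|_A$. (ii): Expand the square and use (i). (iii): The statements on orbits follow from (ii) with $z=s$, from $d_B\le D$, and from weak lower semicontinuity of the norm. Continuity is clear off $S$, and at $s\in S$ it follows from $\|E_\rho x-s\|\le\|x-s\|$. □

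Boundedness of $K$ amounts to linear regularity. Item (i) below is an instance of the slope characterization of error bounds [3].

**Proposition 2.2** *Let $\Lambda\ge1$ and $m>0$.*

(i) *$K\le\Lambda$ on $A$ if and only if $d_S^2\le\Lambda d_B^2$ on $A$.*

(ii) *Suppose that $\mathcal H=\mathcal G\times\mathbb R$ and that $A=\mathcal G\times\{0\}$, identified with $\mathcal G$. Let $C\subset A\cap B$ be nonempty, closed, and convex. If $B$ lies in the closed convex set $\{(z,h)\mid d_C(z)\le mh\}$, then $S=C$ and $K\le1+m^2$.*

*Proof.* (i): Let $x\in A\smallsetminus B$. Proposition 2.1(i) with $z=P_Sx$ gives $K(x)\le d_S(x)^2/d_B(x)^2$. Conversely, suppose that $K\le\Lambda$, let $0<c<\Lambda^{-1/2}$, and let $z$ minimize $d_B+c\|\cdot-x\|$ over $A$. If $z\notin B$, then the gradient of $d_B|_A$ at $z$ has norm $K(z)^{-1/2}>c$, which contradicts minimality. Hence $z\in S$ and $c\,d_S(x)\le d_B(x)$.

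(ii): Clearly $S=C$. If $x\in A$ and $P_Bx=(z,h)$, then $d_S(x)\le\|x-z\|+mh\le\sqrt{1+m^2}\,d_B(x)$. Now apply (i). □

The next two results express the progress and the expansion of a step through the same number $K(x)$. Given $\rho\in[1,2[$ and $\Lambda\ge1$, define

$$L(\kappa)=\max\{1,\rho\kappa-1\},\qquad q(\kappa)=\sqrt{1-\frac{\rho(2-\rho)\kappa^2}{\kappa^2+(\kappa-1)(\Lambda-\kappa)}}\quad(1\le\kappa\le\Lambda).\tag{2.1}$$

The first result refines [1, Proposition 3.3].

**Proposition 2.3** *Suppose that $\rho\in[1,2[$ and that $K\le\Lambda$ on $A$. Then $d_S(E_\rho x)\le q(K(x))\,d_S(x)$ for every $x\in A$.*

*Proof.* We may assume that $x\notin B$. Write $K=K(x)$, $D=D(x)$, and $e=g(x)/\|g(x)\|$. Set $y=P_AP_Bx=x-(D/K)e$, $r=d_S(y)$, and $h=\|y-P_Bx\|$, so that $h^2=D^2(K-1)/K^2$. We claim that

$$r^2\le(\Lambda-1)h^2.\tag{2.2}$$

Suppose that $r>0$. For $t\ge0$, the point $z=y+t(y-P_Sy)/r\in A$ satisfies $d_S(z)=r+t$ and $d_B(z)^2\le t^2+h^2$. Proposition 2.2(i) gives $(r+t)^2\le\Lambda(t^2+h^2)$, and the choice $t=h^2/r$ yields (2.2).

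By Proposition 2.1(i), $\langle x-s\mid e\rangle\ge D$ for $s\in S$. Therefore the function

$$\chi(t)=d_S(x-te)^2-(D-t)^2=\inf_{s\in S}\Big(\|x-s\|^2-D^2-2t\big(\langle x-s\mid e\rangle-D\big)\Big)$$

is nonincreasing. Put $c=\chi(\rho D)>-D^2$. Then $c\le\chi(0)$ and, by (2.2), $c\le\chi(D/K)\le D^2(K-1)(\Lambda-K)/K^2$. Consequently,

$$\frac{d_S(E_\rho x)^2}{d_S(x)^2}=\frac{c+(1-\rho)^2D^2}{\chi(0)+D^2}\le1-\frac{\rho(2-\rho)D^2}{c+D^2}\le q(K)^2.\qquad\square$$

For a map $F$ on $A$, let $\operatorname{lip}F(x)=\varlimsup_{y\to x}\|Fy-Fx\|/\|y-x\|$. This quantity is submultiplicative under composition. If it is at most $M$ at every point of a segment, then $F$ is $M$-Lipschitz on that segment.

**Proposition 2.4** *Let $\rho\in[1,2[$ and $x\in A$. Then $\operatorname{lip}E_\rho(x)\le\max\{1,\rho K(x)-1\}$.*

*Proof.* For $x\in S$, use Proposition 2.1(iii). Otherwise, write $g=g(x)$, $e=g/\|g\|$, $K=K(x)$, $\lambda=\rho K$, and $L=\max\{1,\lambda-1\}$. The map $v=P_AP_B-P_B$ takes its values in $(A-A)^\perp$, and $\|v(x)\|=\sqrt{K-1}\,\|g\|$. For small $h\in A-A$, set

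$$u=g(x+h)-g(x),\qquad k=h-u,\qquad w=v(x+h)-v(x).$$

These vectors are $O(\|h\|)$. A subscript $e$ will denote the scalar product with $e$. Firm nonexpansiveness of $P_B$ reads $\langle k-w\mid u+w\rangle\ge0$, that is,

$$\langle k\mid u\rangle\ge\|w\|^2.\tag{2.3}$$

Up to $O(\|h\|^2)$, the increments of $d_B^2$, $\|g(\cdot)\|^2$, and $\|v(\cdot)\|^2$ are $2\|g\|h_e$, $2\|g\|u_e$, and $2\langle v(x)\mid w\rangle$. Since the first function is the sum of the other two,

$$|k_e|\le\sqrt{K-1}\,\|w\|+O(\|h\|^2).\tag{2.4}$$

Put $m=h_e-Ku_e=Kk_e-(K-1)h_e$. Then $K(x+h)=K+2m/\|g\|+O(\|h\|^2)$, and so $E_\rho(x+h)-E_\rho x=h-\lambda u-2\rho me+O(\|h\|^2)$. Squaring gives

$$\|E_\rho(x+h)-E_\rho x\|^2=\|h-\lambda u\|^2+4\rho(\rho-1)mh_e+O(\|h\|^3).\tag{2.5}$$

By (2.4), up to $O(\|h\|^3)$,

$$mh_e\le K\sqrt{K-1}\,\|w\||h_e|-(K-1)h_e^2\le K^2\|w\|^2/4.$$

In view of (2.3) and $0\le\rho-1\le\rho/2$, the second term in (2.5) is at most $(\lambda^2/2)\langle k\mid u\rangle+O(\|h\|^3)$. The first term satisfies

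$$\|k-(\lambda-1)u\|^2\le L^2\big(\|k\|^2+\|u\|^2\big)=L^2\|h\|^2-2L^2\langle k\mid u\rangle.$$

Since $L\ge\lambda/2$, the right side of (2.5) is at most $L^2\|h\|^2+O(\|h\|^3)$. □

## 3 Regularity of the limit map

### 3.1 Continuity

**Theorem 3.1** *For every $\rho\in\,]0,2[$, the map $\Phi_\rho$ is norm-to-norm continuous.*

*Proof.* Let $(x_i)$ and $(y_j)$ be the orbits of $x,y\in A$, and set $\theta=1-\rho/2$. Starting from $(i,j)=(0,0)$, we advance one orbit at a time and apply Proposition 2.1(ii).

- If $d_B(x_i)\le\theta d_B(y_j)$, increase $j$ by one. Then $\|x_i-y_j\|^2$ does not increase.
- Otherwise, increase $i$ by one. Then $\|x_i-y_j\|^2$ increases by at most $(2\rho/\theta)D(x_i)^2$.

If one index is eventually constant, then the other tends to infinity. By the selection rule and Proposition 2.1(iii), the stationary point then lies in $S$, and so it is the limit of its orbit. In all cases, $x_i-y_j\rightharpoonup\Phi_\rho x-\Phi_\rho y$ along the process. Hence

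$$\|\Phi_\rho x-\Phi_\rho y\|^2\le\|x-y\|^2+\frac{2\rho}\theta\sum_{i\ge0}D(x_i)^2.\tag{3.1}$$

The sum involves only the orbit of $x$. Applying (3.1) to $E_\rho^Nx$ and $E_\rho^Ny$ and using the continuity of $E_\rho^N$, we obtain

$$\varlimsup_{y\to x}\|\Phi_\rho x-\Phi_\rho y\|^2\le\frac{2\rho}\theta\sum_{i\ge N}D(x_i)^2.$$

It remains to let $N\to+\infty$. □

### 3.2 The Hölder exponent

With the notation (2.1), define

$$\gamma(\kappa)=\frac{\ln L(\kappa)}{\ln(1/q(\kappa))},\qquad\bar\gamma=\max_{1\le\kappa\le\Lambda}\gamma(\kappa),\qquad\alpha=\frac1{1+\bar\gamma},\tag{3.2}$$

where $\gamma(\kappa)=0$ if $q(\kappa)=0$. The function $\gamma$ is continuous, and $\bar\gamma=0$ exactly when $\rho\Lambda\le2$.

**Theorem 3.2** *Suppose that $\rho\in[1,2[$ and that $K\le\Lambda$ on $A$. If $\rho\Lambda\le2$, then $\Phi_\rho$ is nonexpansive. In general, for $x,y\in A$ and $R=\max\{d_S(x),d_S(y),\|x-y\|\}$,*

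$$\|\Phi_\rho x-\Phi_\rho y\|\le(\rho\Lambda+2)R^{1-\alpha}\|x-y\|^\alpha.\tag{3.3}$$

*Proof.* By Proposition 2.4, $E=E_\rho$ is Lipschitz with constant $L(\Lambda)\le\rho\Lambda$. If $\rho\Lambda\le2$, then $L(\Lambda)=1$ and we pass to the weak limit.

Now let $\bar\gamma>0$ and $x\ne y$. Since $L(\kappa)q(\kappa)^{\bar\gamma}\le1$, Propositions 2.3 and 2.4 give $\operatorname{lip}E(z)\,d_S(Ez)^{\bar\gamma}\le d_S(z)^{\bar\gamma}$ on $A$. By induction and convexity of $d_S$,

$$(\forall z\in[x,y])(\forall n\in\mathbb N)\quad\operatorname{lip}E^n(z)\,d_S(E^nz)^{\bar\gamma}\le R^{\bar\gamma}.\tag{3.4}$$

Set $r=R^{1-\alpha}\|x-y\|^\alpha\ge\|x-y\|$. Let $n$ be the least integer such that $d_S(E^nz)\le r$ for some $z\in[x,y]$. It exists because $\max q<1$.

The curve $E^n|_{[x,y]}$ has length at most $\rho\Lambda r$. This is clear if $n=0$. If $n>0$, then (3.4) shows that $E^{n-1}|_{[x,y]}$ has length at most $(R/r)^{\bar\gamma}\|x-y\|=r$, and we apply $E$ once more. With $s=P_SE^nz$, Proposition 2.1(iii) now yields

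$$\|\Phi_\rho x-\Phi_\rho y\|\le\|E^nx-s\|+\|E^ny-s\|\le\rho\Lambda r+2r.\qquad\square$$

### 3.3 A limiting example

Both one-step estimates can be equalities along an entire orbit, and the resulting separation can persist in the limit.

**Theorem 3.3** *Let $\rho\in[1,2[$ and $2/\rho<\kappa<\Lambda$. There exist a hyperplane $A\subset\mathbb R^5$ and a convex cone $B$ with four generators such that $K\le\Lambda$ on $A$ and, for some $\bar x\in A$,*

$$\varlimsup_{x\to\bar x}\frac{\|\Phi_\rho x-\Phi_\rho\bar x\|}{\|x-\bar x\|^{1/(1+\gamma(\kappa))}}>0.\tag{3.5}$$

*Consequently, when $\rho\Lambda>2$, no exponent larger than $\alpha$ is valid in (3.3), whatever the constant.*

*Proof.* Set $q=q(\kappa)$, $\lambda=\rho\kappa>2$, and $\mu=(\lambda-1)/q>1$. Note that $\rho-1<q<1$.

*Step 1: A planar zigzag.* In $\mathbb R^2$, let

$$e=(0,1),\qquad\xi=\big(\sqrt{(\kappa-1)(\Lambda-\kappa)},\,\kappa\big),\qquad\eta=\xi-e,\qquad\xi'=\xi-\lambda e.$$

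Then $\|\xi'\|=q\|\xi\|$ and $\|\eta\|^2=(\Lambda-1)(\kappa-1)$. Let $J$ be the orthogonal reflection such that $J\xi=\xi'/q$. The normal $\nu=\xi-J\xi$ to its axis satisfies $\langle e\mid\nu\rangle>0$. Since $\eta=(1-1/\lambda)\xi+\xi'/\lambda$, we also have $\langle\eta\mid\nu\rangle=\|\nu\|^2(\lambda-1-q)/(2\lambda)>0$. Therefore

$$\langle e\mid J\eta\rangle<\langle e\mid\eta\rangle=\kappa-1.\tag{3.6}$$

Moreover, $\langle e\mid\xi+J\xi\rangle=\kappa(1-(\rho-1)/q)>0$. Hence there exists $b\in\mathbb R^2$ such that $Jb=b$ and $\langle e\mid b\rangle=1$.

*Step 2: The sets.* Write points of $\mathbb R^5$ as $(\zeta,w,z,h)$ with $\zeta\in\mathbb R^2$, let $J$ act on $\zeta$ only, and let $A=\{h=0\}$. For some $\varepsilon>0$, to be fixed in Step 4, let $B$ be generated by

$$p_1=(\eta,0,0,\sqrt{\kappa-1}),\qquad p_2=Jp_1,\qquad s_1=(0,0,1,0),\qquad s_2=(-\varepsilon b,1,1,0).$$

Proposition 2.2(ii), with $C=\operatorname{cone}\{s_1,s_2\}$ and $m=\sqrt{\Lambda-1}$, gives $K\le\Lambda$. The operator $E_\rho$ is positively homogeneous and commutes with $J$.

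Let $B_0=\operatorname{cone}\{p_1,p_2\}$, let $E^0$ and $K^0$ be the operator and the factor associated with $(A,B_0)$, and set $r(x)=x-P_{B_0}x$. These objects do not depend on $\varepsilon$. We abbreviate $(\zeta,w,0,0)$ to $(\zeta,w)$ and set $\bar x=(\xi,0)$.

The vector $\bar x-p_1=(e,0,0,-\sqrt{\kappa-1})$ is orthogonal to $p_1$. By (3.6), its scalar product with $p_2$ is negative. Thus $P_{B_0}\bar x=p_1$ and $K^0(\bar x)=\kappa$, and near $\bar x$ the projector $P_{B_0}$ agrees with the projector onto $\mathbb Rp_1$.

*Step 3: Growth of $w$.* The map $F=q^{-1}JE^0\colon(\zeta,w)\mapsto(\zeta',w')$ is smooth near its fixed point $\bar x$. We have $w'=q^{-1}(1-\rho K^0(\zeta,w))w$, and both $\zeta'$ and $K^0$ are even in $w$. By Proposition 2.4, the derivative of $F$ at $\bar x$ has norm at most $\mu$. Hence, near $\bar x$ and for some constant $C_0$,

$$\|\zeta'-\xi\|\le\mu\|\zeta-\xi\|+C_0\big(\|\zeta-\xi\|^2+w^2\big),\qquad|w'+\mu w|\le C_0\big(\|\zeta-\xi\|+w^2\big)|w|.$$

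Fix $\mu_1\in\,]1,\mu[$ and $M>0$ such that $\mu M+C_0<\mu^2M$. For sufficiently small $\omega>0$, every $x=(\zeta,w)$ in the compact set

$$V=\{(\zeta,w)\mid\|\zeta-\xi\|\le Mw^2,\ |w|\le\omega\}$$

satisfies

$$\|\zeta'-\xi\|\le Mw'^2,\qquad w'=-\mu\big(1+O(w^2)\big)w,\qquad ww'\le-\mu_1w^2,\tag{3.7}$$

as well as

$$\mu_1^{-1}<\langle r(x)\mid(b,0,0,0)\rangle<\mu_1.\tag{3.8}$$

An orbit of $F$ can thus leave $V$ only by violating $|w|\le\omega$. By (3.7), the intermediate value theorem, and induction, for every $n$ there exists $x^{(n)}=(\xi,w_0)$ whose iterates $(\zeta_j,w_j)=F^jx^{(n)}$, $0\le j\le n$, lie in $V$ and satisfy $w_n=\omega$. Since $|w_j|\le\omega\mu_1^{j-n}$, the product of the factors $1+O(w_j^2)$ in (3.7) is bounded away from zero, uniformly in $n$. Therefore

$$0<\|x^{(n)}-\bar x\|\le C_1\mu^{-n}.\tag{3.9}$$

*Step 4: Separation of the limits.* Take $\varepsilon=\omega/\mu_1$. On $V$, we have $\langle r(x)\mid s_1\rangle=0$. By (3.8), $\langle r(x)\mid s_2\rangle$ is negative if $w\le\omega/\mu_1^2$ and positive if $w=\omega$.

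In the first case, $P_Bx=P_{B_0}x$. This case covers $\bar x$, so $\Phi_\rho\bar x=0$. Because the signs of the $w_j$ alternate, it also covers $F^jx^{(n)}$ for $j<n$. Hence $E_\rho^nx^{(n)}=q^nJ^nF^nx^{(n)}$.

In the second case, $P_Bx\notin B_0$, so the $z$-coordinate of $P_Bx$ is positive. By compactness, it is at least some $c>0$ on $V\cap\{w=\omega\}$. As $\rho K\ge1$, the same bound holds for the $z$-coordinate of $E_\rho x$.

Finally, the $z$-coordinate never decreases along an orbit of $E_\rho$, since $\langle x-P_Bx\mid s_1\rangle\le0$ for every $x\in A$. Thus $\|\Phi_\rho x^{(n)}\|\ge cq^n$. Together with (3.9) and $q=\mu^{-1/(1+\gamma(\kappa))}$, this proves (3.5). The last assertion follows from the continuity of $\gamma$. □

**Remark 3.4**

(i) For $\rho=1$ and $\Lambda>2$, the function $\gamma$ vanishes on $[1,2]$ and at $\Lambda$. This gives (1.3), and a single pair then excludes every exponent larger than $\alpha$.

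(ii) As $\Lambda\to+\infty$,
$$\frac{\bar\gamma}\Lambda\to\max_{\kappa\ge2/\rho}\frac{2(\kappa-1)\ln(\rho\kappa-1)}{\rho(2-\rho)\kappa^2}.$$
The lower bound follows by fixing $\kappa$, and the upper bound from $\ln(1/q)\ge(1-q^2)/2$. For $\rho=1$, the maximizer is $\kappa=5.68\ldots$, and $\Lambda\alpha\to2.233\ldots$.

(iii) Let $\rho\in\,]0,1[$ and $K\le\Lambda$. Since $E_\rho=(1-\rho)\operatorname{Id}+\rho E_1$, we have $\operatorname{lip}E_\rho(x)\le1+\rho K(x)$. Propositions 2.1(ii) and 2.2(i) give $d_S(E_\rho x)^2\le(1-\rho K(x)/\Lambda)d_S(x)^2$. The proof of Theorem 3.2 then applies with $2\Lambda$ in place of $\bar\gamma$, and yields the exponent $1/(1+2\Lambda)$ with constant $\Lambda+3$. We do not determine the best exponent in this range.

## 4 Prescribing the limit map

Theorem 3.3 exhibits the worst behavior at a particular point. We now prescribe $\Phi_1$ on an open set. The unit circle of $\mathbb C$ is denoted by $\mathbb T$, and $\mathbb C^N$ is regarded as a real Euclidean space.

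**Theorem 4.1** *Let $\Gamma\colon\mathbb T\to\mathbb R^k$ be continuous.*

(i) *There exist a Euclidean space $\mathcal H$ of dimension $4k+12$, a hyperplane $A$ containing $\mathbb R^k$ as a subspace, a compact convex set $B$ meeting $A$, a linear map $\Pi\colon A\to\mathbb C$, and a relatively open set $U\subset A\smallsetminus\ker\Pi$ such that $x\mapsto\Pi x/|\Pi x|$ maps $U$ onto $\mathbb T$ and*
$$(\forall x\in U)\quad\Phi_1x=\Gamma\big(\Pi x/|\Pi x|\big).\tag{4.1}$$

(ii) *If $\Gamma$ is Hölder continuous with exponent $\beta\in\,]0,1]$, then the same holds, in a finite dimension depending on $k$ and $\beta$, with $K\le C/\beta$ on $A$. Here $C$ is an absolute constant.*

By (i), no single modulus of continuity can be supplied in Theorem 3.1, even locally and in $\mathbb R^{16}$. Item (ii) has the following consequence.

**Corollary 4.2** *For every $k\ge2$, there exist a finite-dimensional pair $(A,B)$ with $K\le Ck$ and a nonempty relatively open set $U\subset A$ with the following property: every nonempty open subset of $U$ contains a segment whose image under $\Phi_1$ contains a $k$-dimensional cube. The order $k$ of the bound on $K$ cannot be lowered.*

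*Proof.* Peano's curve $[0,1]\to[0,1]^k$ is $1/k$-Hölder, and the image of each nondegenerate interval contains a cube; see [11]. Traverse it forward and backward to obtain $\Gamma$, apply Theorem 4.1(ii), and take any segment on which $\Pi x/|\Pi x|$ is not constant. Conversely, if $K\le\Lambda$, then Theorem 3.2 and Remark 3.4(ii) bound the Hausdorff dimension of the image of a segment by $1/\alpha=O(\Lambda)$. □

The remainder of the section proves Theorem 4.1. Dilating $B$ and $U$ dilates the limits and preserves $\sup K$. We may therefore multiply $\Gamma$ by a positive constant as small as we please.

### 4.1 Interpolation of orbits

Constructing convex data from prescribed iterates is a familiar technique; compare [8, 14]. We need a version for distance functions.

**Proposition 4.3** *Let $\mathcal G$ be a Euclidean space, let $Z\subset\mathcal G$ be nonempty, compact, and convex, and let $X\subset\mathcal G$ be bounded. For each $x\in X$, let $x^+\in\mathcal G\smallsetminus\{x\}$ and $f_x>0$ be given, and set*

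$$a_x=f_x\frac{x-x^+}{\|x-x^+\|^2},\qquad\ell_x=\langle a_x\mid\cdot-x^+\rangle.$$

*Suppose that, for some $c\in\,]0,1/2]$ and all $x,x'\in X$, we have $\|a_x\|\le1$, $\ell_x\le0$ on $Z$, and*

$$f_x-\ell_{x'}(x)\ge cf_x\|a_x-a_{x'}\|^2.\tag{4.2}$$

*Identify $\mathcal G$ with $A=\mathcal G\times\{0\}\subset\mathcal G\times\mathbb R$. Then there is a compact convex set $B\supset Z$ such that $E_1x=x^+$ on $X$. If $d_Z(x)\le Mf_x$ on $X$, where $M\ge1$, then $K\le9M^2/c$ on $A$.*

*Proof.* Define unit vectors and points by

$$\nu_x=\big(\sqrt c\,a_x,-\sqrt{1-c\|a_x\|^2}\big),\qquad p_x=(x,0)-\sqrt c\,f_x\nu_x.$$

Let $B$ be the closed convex hull of $Z$ and all the $p_x$. It is compact, since $f_x=\ell_x(x)\le d_Z(x)$.

The function $\sqrt{1-\|\cdot\|^2}$ is $1$-Lipschitz on the ball of radius $1/\sqrt2$, so $1-\langle\nu_x\mid\nu_{x'}\rangle\le c\|a_x-a_{x'}\|^2$. Hence

$$\langle\nu_{x'}\mid p_x-p_{x'}\rangle=\sqrt c\,\big(\ell_{x'}(x)-f_x\langle\nu_x\mid\nu_{x'}\rangle\big)\le0.$$

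For $z\in Z$, we also have $\langle\nu_{x'}\mid(z,0)-p_{x'}\rangle=\sqrt c\,\ell_{x'}(z)\le0$. Thus $P_Bx=p_x$ on $X$. It follows that $g(x)=cf_xa_x$ and $K(x)=1/(c\|a_x\|^2)$, whence $E_1x=x^+$.

Under the additional hypothesis, $d_Z(P_Ap_x)\le2Mf_x$, while the last coordinate of $p_x$ is at least $\sqrt{c/2}\,f_x$. Apply Proposition 2.2(ii) with $m^2=8M^2/c$. □

### 4.2 A family of orbits

Both parts of Theorem 4.1 use the orthogonal sum

$$\mathcal G=\mathbb R^2\oplus\mathbb R^k\oplus W_0\oplus W_1\oplus W_2,$$

where each $W_i$ is a copy of $\mathbb C^N\times\mathbb R^k\times\mathbb R$, indexed modulo $3$. Let $Z$ be the closed unit ball of the summand $\mathbb R^k$. In sections 4.3 and 4.4, we shall choose the following data.

- Distinct points $\xi_n\to0$ in the unit ball of $\mathbb R^2$, and numbers $0<f_n\le D_n=\|\xi_n-\xi_{n+1}\|$.
- Numbers $\sigma_n\to0$ in $]0,1]$, with $\sigma_1\le\sigma_0$.
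- Maps $y_n\colon\mathbb T\to Z$ converging to $\Gamma$, with $y_0=y_1=0$, whose differences $z_n=y_n-y_{n+1}$ satisfy $\|z_n(t)\|\le\sigma_n\sigma_{n+1}$.
- Injective maps $F_n$ ($n\ge1$) from $\mathbb T$ to the unit ball of $\mathbb C^N$, with $F_1(t)=(rt,0,\dots,0)$ for some $r>0$.

For $n\ge1$, put $m_n=(\sigma_nF_n,\ \sigma_ny_n,\ z_{n-1}/\sigma_{n-1})$, so that $\|m_n(t)\|^2\le3\sigma_n^2$. Let $w_n$ have the components

$$\Big(\sigma_nF_n,\ \sigma_ny_n,\ \sqrt{4\sigma_n^2-\|m_n\|^2}\Big)\ \text{in }W_n,\qquad\big(0,\ z_{n-1}/\sigma_{n-1},\ 0\big)\ \text{in }W_{n-1},\qquad0\ \text{in }W_{n+1}.$$

Write $\Delta$ for the difference between the values of a map at $t$ and at $t'$. The square root above is a $\sqrt3$-Lipschitz function of $m_n$. Hence

$$\|w_n(t)\|=2\sigma_n,\qquad\langle w_{n+1}(t')\mid w_n(t)\rangle=\langle z_n(t')\mid y_n(t)\rangle,\qquad\|\Delta m_n\|\le\|\Delta w_n\|\le2\|\Delta m_n\|.\tag{4.3}$$

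The middle identity will cancel the effect of the motion of $y_n$ on the left side of (4.2).

*The layers $X_n$, $n\ge1$.* Set $x_n(t)=\xi_n+y_n(t)+w_n(t)$ and $X_n=x_n(\mathbb T)$. For $x=x_n(t)$, let $x^+=x_{n+1}(t)$ and $f_x=f_n$. Since $\delta_n=x_n-x_{n+1}$ has norm at least $D_n$, we have $\|a_x\|\le f_n/D_n\le1$. For $x'=x_n(t')$, (4.3) yields $\langle\delta_n(t')\mid x'-x\rangle=\|\Delta w_n\|^2/2$. Therefore

$$f_x-\ell_{x'}(x)=\frac{f_n\|\Delta w_n\|^2}{2\|\delta_n(t')\|^2},\qquad\text{while}\qquad\|a_x-a_{x'}\|=\frac{f_n\|\Delta\delta_n\|}{\|\delta_n(t)\|\,\|\delta_n(t')\|}.$$

As $\|\Delta z_n\|\le\|\Delta w_{n+1}\|$, we have $\|\Delta\delta_n\|\le\|\Delta w_n\|+2\|\Delta w_{n+1}\|$. Thus (4.2) holds within each of these layers, with $c=1/(2(1+2L)^2)$, provided that some $L\ge1$ satisfies

$$(\forall n\ge1)(\forall t,t'\in\mathbb T)\quad\frac{f_n}{D_n}\|\Delta w_{n+1}\|\le L\|\Delta w_n\|.\tag{4.4}$$

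*The layer $X_0$.* Let $\Pi$ be the first complex coordinate of $W_1$. The set $X_1$ is a circle of radius $r\sigma_1\le\sigma_0$, parallel to this coordinate plane and centered in $\ker\Pi$. Let $Q$ be the disc that it bounds, and put

$$X_0=U=\{x\in\mathcal G\mid\|x-\xi_0\|<2\sigma_0,\ |\Pi x|>\sigma_0\}.$$

For small $\sigma_0$, this set is disjoint from the other layers. For $x\in U$, let $x^+=P_Qx=x_1(\Pi x/|\Pi x|)$ and $f_x=\|x-x^+\|$. Then $\|a_x\|=1$ and $\ell_x\le0$ on $Q$. Hence, for $x,x'\in U$,

$$f_x-\ell_{x'}(x)=\tfrac12f_x\|a_x-a_{x'}\|^2-\ell_{x'}(x^+)\ge\tfrac12f_x\|a_x-a_{x'}\|^2.$$

The set $X=\bigcup_{n\ge0}X_n$ lies in the ball of radius $4$ and, with an absolute constant,

$$(\forall x\in X_n)\quad x-x^+=\xi_n-\xi_{n+1}+O(\sigma_n+\sigma_{n+1}).\tag{4.5}$$

Since $x_n(t)\to\Gamma(t)$, Proposition 4.3 will give (4.1) once we have verified (4.4) and the following condition.

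**Condition 4.4** Every $\ell_x$ is nonpositive on $Z$, and (4.2) holds with $c=1/8$ whenever $x$ and $x'$ lie in different layers.

### 4.3 Continuous curves

*Proof of Theorem 4.1(i).* Take $N=1$, $F_n(t)=t$, and $\xi_n=(2^{-n},0)$. Then $D_n=2^{-n-1}$ and $\dim\mathcal G=4k+11$. Let $\sigma>0$ be a small absolute constant. Set $\sigma_n=\sigma4^{-n}$ unless $n\equiv2\pmod3$. The remaining $\sigma_n\in\,]0,\sigma4^{-n}]$ will be chosen last.

After scaling $\Gamma$, choose Lipschitz maps $\Gamma_j\colon\mathbb T\to Z$ such that $\Gamma_0=0$ and $\|\Gamma_j-\Gamma\|_\infty\le\sigma_{3j+3}\sigma_{3j+4}/2$. Let $y_n=\Gamma_j$ for $3j+1\le n\le3j+3$. Then $z_n=0$ unless $3$ divides $n$, and $\|z_n(t)\|\le\sigma_n\sigma_{n+1}$. Define

$$f_0=D_0,\qquad c_n=f_n/D_n,\qquad f_{n+1}=c_n\sigma_{n+1}.$$

Then $c_{n+1}\le2\sigma f_n$, so both $(c_n)$ and $(f_n)$ decrease. For $x\in X_n$, we have $\|a_x\|\le c_n$ and $f_x\ge f_n/2$.

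To verify Condition 4.4, let $x'\in X_m$ and consider three cases.

- If $x\in X_n$ with $n<m$, then $\ell_{x'}(x)\le8c_m\le16\sigma f_n\le f_x/2$.
- If $x\in Z$, or $x\in X_n$ with $n\ge m+2$, then (4.5) gives $\langle x'-x'^+\mid x-x'^+\rangle\le-D_mD_{m+1}+O(\sigma4^{-m})\le0$.
- Let $x\in X_{m+1}$. If $m=0$, then $\ell_{x'}(x)\le0$ because $x\in Q$. If $m\ge1$, then
$$\langle x'-x'^+\mid x-x'^+\rangle\le2\sigma_m\sigma_{m+1}+8(\sigma_m+\sigma_{m+1})\sigma_{m+1}\le D_m\sigma_{m+1}/2,$$
and hence $\ell_{x'}(x)\le c_m\sigma_{m+1}/2=f_x/2$.

Since $\|a_x-a_{x'}\|\le2$, Condition 4.4 follows.

Finally, $\|\Delta w_n\|\ge\sigma_n|t-t'|$ and $c_n/\sigma_n=c_{n-1}/D_n$. Because $z_{3j+2}=0$, each $w_n$ has a Lipschitz constant $L_n$ that does not depend on the unspecified $\sigma_{3j+2}$. Thus (4.4) holds if $c_{n-1}L_{n+1}/D_n$ is bounded. Choose the $\sigma_{3j+2}$ successively, so small that

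$$c_{3j+2}L_{n+1}\le D_n\quad\text{for }n=3j+3,\ 3j+4,\ 3j+5.$$

The quotient is then at most $1$ for every $n\ge3$, and so it is bounded. □

### 4.4 Hölder curves

To keep $K$ bounded, we now take $f_n=D_n$. Then (4.4) allows only a bounded expansion at each step, and the fine structure of $\Gamma$ must be introduced gradually.

*Proof of Theorem 4.1(ii).* *Step 1: The points $\xi_n$.* Set $\theta=\sqrt\beta/10$, $\psi(u)=\theta u+u^2$, and $u_0=\theta/10$. By the intermediate value theorem, we can define $u_{n+1}\in\,]0,u_n[$ through

$$u_n-u_{n+1}=\psi'(u_{n+1})\big(\psi(u_n)+\psi(u_{n+1})\big).$$

This implies that

$$\theta^2u_n\le u_n-u_{n+1}\le3\theta^2u_n.\tag{4.6}$$

Let $\xi_n=(u_n,(-1)^n\psi(u_n))$. Then $D_n\ge\theta u_n$, and the unit vector $e_n=(\xi_n-\xi_{n+1})/D_n$ equals $\omega_n(\psi'(u_{n+1}),(-1)^n)$ for some $\omega_n\in[1/2,1]$. Consequently,

$$(\forall u\in\mathbb R)\quad\big\langle e_m\,\big|\,(u,(-1)^{m+1}\psi(u))-\xi_{m+1}\big\rangle=-\omega_m(u-u_{m+1})^2.\tag{4.7}$$

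For $n\ne m$, set $j=\min\{m,n\}$ and

$$G_{n,m}=D_n-\langle e_m\mid\xi_n-\xi_{m+1}\rangle-\tfrac18D_n\|e_n-e_m\|^2.$$

If $n-m$ is even, write $\xi_n=\xi_{n+1}+D_ne_n$ and use (4.7) to obtain $G_{n,m}\ge(u_{n+1}-u_{m+1})^2/2$. If $n-m$ is odd, then (4.7) gives $G_{n,m}\ge D_n/2+(u_n-u_{m+1})^2/2$. In the latter bound, keep the first term when $n\le m+1$ and the second otherwise. Using (4.6), and also (4.7) with $u=0$, we find

$$G_{n,m}\ge\theta^4u_j^2/8\qquad\text{and}\qquad\langle e_m\mid-\xi_{m+1}\rangle\le-u_m^2/8.\tag{4.8}$$

*Step 2: Condition 4.4.* Let $\sigma_n=\sigma u_n^3$, with $\sigma>0$ small. In this step, the implied constants depend only on $\theta$. By (4.5), every $x\in X_n$ satisfies $f_x=D_n+O(\sigma u_n^3)$ and $a_x=e_n+O(\sigma u_n^2)$. The $\mathbb R^2$-components of $x$ and $x^+$ are $\xi_n+O(\sigma u_n^3)$ and $\xi_{n+1}$. Since $X\cup Z$ is bounded, for $x'\in X_m$ with $m\ne n$ and for $z\in Z$ we obtain

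$$f_x-\ell_{x'}(x)-\tfrac18f_x\|a_x-a_{x'}\|^2=G_{n,m}+O(\sigma u_j^2),\qquad\ell_{x'}(z)=\langle e_m\mid-\xi_{m+1}\rangle+O(\sigma u_m^2).$$

By (4.8), we can fix $\sigma$, depending only on $\theta$, so that Condition 4.4 holds. We can also ensure that $d_Z(x)\le2u_n$ and $f_x\ge\theta u_n/2$ on $X_n$. Thus $M=4/\theta$ is admissible in Proposition 4.3.

*Step 3: The maps $F_n$.* We use lacunary sums whose scales are distributed cyclically among the coordinates, an idea taken from Assouad's embedding theorem [2]. Let $b=2^{-\beta/2}$, let $v_0,\dots,v_{N-1}$ be the standard basis of $\mathbb C^N$, and set

$$F_n(t)=(1-b)\sum_{j=0}^{n-1}b^j\,t^{2^j}v_{j\bmod N}.$$

Choose $N$ so large that $\sum_{l\ge1}\big((2b)^{-lN}+2b^{lN}\big)\le2/\pi-1/2$.

Let $\tau\in\,]0,\pi]$ be the arc distance between $t$ and $t'$, and put $A_j=b^j|t^{2^j}-t'^{2^j}|\le b^j\min\{2,2^j\tau\}$. Let $i$ be the largest index in $\{0,\dots,n-1\}$ such that $2^i\tau\le\pi$, and set $P=(2b)^i\tau$. Then $A_i\ge2P/\pi$, and $A_j\le(2b)^{j-i}P$ for $j<i$. If $i<n-1$, then $P\ge b^i$, and so $A_j\le2b^{j-i}P$ for $j>i$.

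The coordinate of index $i\bmod N$ therefore gives $\|\Delta F_n\|\ge(1-b)P/2$. Whether or not $i=n-1$, we have $P\ge b^n\min\{1,2^n\tau\}/2$. Hence

$$\|\Delta F_n\|\ge\tfrac14(1-b)b^n\min\{1,2^n\tau\}\qquad\text{and}\qquad\|\Delta F_{n+1}\|\le\|\Delta F_n\|+(1-b)A_n\le9\|\Delta F_n\|.\tag{4.9}$$

*Step 4: The maps $y_n$.* For $n\ge2$, let $y_n$ interpolate $\Gamma$ at the $2^n$th roots of unity, linearly in arc length. Let $H$ be the sum of the supremum norm and the $\beta$-Hölder constant of $\Gamma$. Then $\|y_n-\Gamma\|_\infty=O(Hb^{2n})$, and $y_n$ has Lipschitz constant $O(H2^nb^{2n})$. Thus

$$\|z_n\|_\infty=O(Hb^{2n})\qquad\text{and}\qquad\|\Delta z_n\|=O\big(Hb^{2n}\min\{1,2^n\tau\}\big).$$

On the other hand, $(1-3\theta^2)^6\ge1-0.18\beta\ge b$. By (4.6), $\sigma_n\sigma_{n+1}/b^n$ is therefore bounded away from zero. In view of (4.9), scaling $\Gamma$ down ensures that $y_n(\mathbb T)\subset Z$ and that, for all $n\ge1$,

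$$\|z_n\|_\infty\le\sigma_n\sigma_{n+1}\qquad\text{and}\qquad\|\Delta z_n\|\le\sigma_n\sigma_{n+1}\|\Delta F_n\|.$$

Since $\sigma_{n+1}\le\sigma_n\le1$, it follows that

$$\|\Delta m_{n+1}\|\le\sigma_{n+1}\|\Delta F_{n+1}\|+\sigma_{n+1}\|\Delta y_{n+1}\|+\frac{\|\Delta z_n\|}{\sigma_n}\le\sigma_n\big(11\|\Delta F_n\|+\|\Delta y_n\|\big)\le12\|\Delta m_n\|.$$

By (4.3), condition (4.4) holds with $L=24$. Proposition 4.3 now applies with the absolute constant $c=1/(2\cdot49^2)$. It yields (4.1) and $K\le144/(c\theta^2)=C/\beta$. □
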